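# Nonlinear Schrödinger Equation with Real Gaussian Input: Exact Density of States and the Number of Solitons at Rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many of the solitons generated by a long, real white-noise pulse are exactly at rest, that is, how many eigenvalues of the non-Hermitian Zakharov-Shabat operator are purely imaginary. For noise of mean $m$ and intensity $D$, we prove that their number per unit duration converges in $L^1$ to $(m/\pi)\coth(\pi m/D)$, which equals $D/\pi^2$ at $m=0$. We also find their distribution in amplitude and polarity. Off the real and imaginary axes, we solve the stationary Fokker-Planck equation of the problem in closed form. This gives the Lyapunov exponent and the complete limiting density of states in terms of Bessel functions. We discuss a relation to cycle slips and a consequence for the complex Langevin method.

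## I. Introduction

A light pulse launched into a fiber with anomalous dispersion breaks up into solitons and radiation. If the pulse carries data or is dominated by noise, it is natural to treat it as random and to ask for the statistics of these solitons. Propagation is described by the nonlinear Schrödinger equation

$$i\partial_xu+\partial_t^2u+2|u|^2u=0 .\tag{1}$$

The solitons contained in the input $u(t)=u(t,0)$ correspond to the eigenvalues $z=\xi+i\eta$, $\eta>0$, of the Zakharov-Shabat (ZS) problem [1]

$$\begin{pmatrix} i\partial_t&u^*\\-u&-i\partial_t\end{pmatrix}\Psi=z\Psi,\qquad \Psi=(\psi_1,\psi_2)^T .\tag{2}$$

The amplitude of a soliton is proportional to $\eta$, and its velocity in the comoving frame is proportional to $\xi$.

Kazakopoulos and Moustakas [2] studied (2) for zero-mean white noise of intensity $D$. For circularly symmetric complex noise they found the Lyapunov exponent and the density of states (DOS),

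$$\kappa_c=\eta\coth\frac{2\eta}{D}-\frac D2,\qquad \rho_c=\frac{4\kappa_c}{\pi D^2\sinh^2(2\eta/D)} .\tag{3}$$

For real noise they obtained the Lyapunov exponent at $\xi=0$ and an expansion for large $\xi$. The general Fokker-Planck equation was left unsolved.

The real case raises a question with no counterpart in the circular one. The spectrum of a real pulse is symmetric under $z\to-z^*$, so a simple imaginary eigenvalue stays imaginary under small real perturbations. A random real pulse can therefore contain solitons that are exactly at rest. How many are there? For the modified Korteweg-de Vries (mKdV) equation, which has the same spectral problem [3], this asks for the number of solitons as opposed to breathers.

In this paper we answer the question for the pulse

$$u(t)=m+\sqrt D\,\dot B(t)\quad(0\le t\le T),\qquad u(t)=0\ \text{ otherwise},\tag{4}$$

where $B$ is a standard real Brownian motion, and $m\in\mathbb R$ and $D>0$ are fixed. The number $N_T$ of imaginary eigenvalues in the upper half-plane satisfies

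$$\frac{N_T}{T}\longrightarrow\frac m\pi\coth\frac{\pi m}{D}\qquad(T\to\infty).\tag{5}$$

Each such eigenvalue has a polarity, defined in Sec. III, which is the sign of the corresponding mKdV soliton. For every $\eta\ge0$, the number $N_T^\pm(\eta)$ of imaginary eigenvalues above $i\eta$ with polarity $\pm$ satisfies

$$\frac{N^\pm_T(\eta)}{T}\longrightarrow n_\pm(\eta)=\frac{D\,e^{\pm\pi m/D}}{2\pi^2\,|I_{im/D}(\eta/D)|^2}.\tag{6}$$

Here $I_\nu$ is the modified Bessel function, and values at $m=0$ or $\eta=0$ are understood as limits. Both convergences hold in $L^1$, so they describe a typical pulse as well as the average. We also calculate the Lyapunov exponent and the density of all the other eigenvalues, Eqs. (19), (20) and (23). To our knowledge neither the counts nor the full DOS were known, even for $m=0$.

For a single-lobe real pulse, all eigenvalues are imaginary and their number is the area divided by $\pi$, up to rounding. For a general real pulse the area gives only a lower bound [4]. In our setting this bound is $|m|/\pi$ per unit duration, and (5) gives the exact excess. Work on random pulses since [2] includes the mean duration needed to create a first bound state [5], perturbation theory for a weakly noisy box [6,7], and numerical counts of solitons and breathers [8,9].

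The Hermitian version of (2) with real noise is classically solved by Bessel functions [10], and the Lyapunov exponents of continuous products in $SL(2,\mathbb R)$ are known in general [11]. The latter theory covers our Lyapunov exponent at $\xi=0$. For $\xi\eta\ne0$, however, our transfer matrices generate all of $SL(2,\mathbb C)$, where few explicit stationary distributions are available. One family, for a different model, is given in [12].

## II. Lyapunov Exponent and DOS

We measure $z$ and $m$ in units of $D$, and $t$ in units of $1/D$. Thus $D=1$ until Sec. IV. With Pauli matrices $\sigma_j$, the solution of (2) that decays as $t\to-\infty$ obeys

$$\partial_t\Psi=(-iz\sigma_3+iu\sigma_1)\Psi,\qquad\Psi(0)=(1,0)^T ,\tag{7}$$

in the Stratonovich sense. Put $X(t)=mt+B(t)$. Then $e^{-iX\sigma_1}\Psi$ solves an ordinary differential equation with continuous coefficients, so $\Psi$ is defined path by path and is entire in $z$. The eigenvalues are the zeros of $\psi_1(T,z)$ with $\eta>0$, counted with multiplicity.

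The direction of $\Psi$ is described by the unit vector $\mathbf v$ with

$$v_1+iv_2=-\frac{2\psi_1\psi_2^*}{\|\Psi\|^2},\qquad v_3=\frac{|\psi_1|^2-|\psi_2|^2}{\|\Psi\|^2}.\tag{8}$$

From (7),

$$\begin{aligned}\dot v_1&=2\xi v_2-2\eta v_1v_3,\\ \dot v_2&=-2\xi v_1-2\eta v_2v_3+2uv_3,\\ \dot v_3&=2\eta(1-v_3^2)-2uv_2,\end{aligned}\tag{9}$$

and

$$\partial_t\ln\|\Psi\|=\eta v_3 .\tag{10}$$

The Lyapunov exponent $\kappa=\lim t^{-1}\ln\|\Psi(t)\|$ is therefore determined by the stationary distribution of $\mathbf v$. We first take $z=re^{i\alpha}$ with $0<\alpha<\pi/2$.

### A. Stationary distribution

Write $(\psi_1+\psi_2)/(\psi_1-\psi_2)=e^{i\zeta}$ with $\zeta=\theta+is$. Equivalently, $v_1=\tanh s$ and $v_3+iv_2=e^{i\theta}/\cosh s$. These coordinates cover the sphere except for the two points $v_1=\pm1$, and they make the noise additive:

$$\dot\zeta=2u+2iz\sin\zeta .\tag{11}$$

The real and imaginary parts of this equation are

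$$\begin{aligned}\dot\theta&=2u-2(\xi\sinh s\cos\theta+\eta\cosh s\sin\theta),\\ \dot s&=2(\xi\cosh s\sin\theta-\eta\sinh s\cos\theta).\end{aligned}$$

The main step is a second change of variables, which depends on $z$:

$$\xi\cosh s+i\eta\sinh s=Re^{i\beta},\qquad\phi=\theta-\beta,\qquad A=\frac{\xi\eta}{R}.\tag{12}$$

As $s$ runs over the real line, $\beta$ increases from $-\alpha$ to $\alpha$. Denoting derivatives by subscripts, we have $R^2\beta_s=\xi\eta$, and hence $R\beta_s=A$ and $A_\beta=-R_s$. Moreover,

$$A^2=\eta^2\cos^2\beta-\xi^2\sin^2\beta=r^2(\sin^2\alpha-\sin^2\beta).$$

The bracket in $\dot s$ equals $R\sin\phi$. Differentiating (12) in $s$ shows that the bracket in $\dot\theta$ equals $R_s\cos\phi+A\sin\phi$. Thus $\dot\beta=2A\sin\phi$ and $\dot\phi=2u+2A_\beta\cos\phi-4A\sin\phi$. We can write this as

$$\begin{gathered}d\beta=-2H_\phi\,dt,\qquad d\phi=(2H_\beta+4H_\phi)\,dt+2\,dB,\\ H=A(\beta)\cos\phi+m\beta .\end{gathered}\tag{13}$$

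This is a Hamiltonian system in which one variable is coupled to a heat bath. Its Fokker-Planck equation is

$$\partial_tP=2(H_\phi P_\beta-H_\beta P_\phi)+2\partial_\phi(P_\phi-2H_\phi P).\tag{14}$$

Both brackets vanish for

$$P(\beta,\phi)=\frac{e^{2H}}{2\pi Z},\tag{15}$$

where normalization requires

$$Z(z)=\int_{-\alpha}^{\alpha}e^{2m\beta}\,I_0\!\left(2r\sqrt{\sin^2\alpha-\sin^2\beta}\right)d\beta .\tag{16}$$

Let $Q=\xi^2+\eta^2v_1^2$. With respect to the area element $dv_1d\theta$, the distribution (15) has density

$$\mathcal P(\mathbf v)=\frac{\xi\eta}{2\pi ZQ}\exp\left[\frac{2\xi\eta(\xi v_3+\eta v_1v_2)}{Q}+2m\arctan\frac{\eta v_1}{\xi}\right].\tag{17}$$

This function is smooth and positive on the whole sphere. By continuity it solves the stationary equation at the two omitted points as well, so it is a stationary density of (9). Its form was suggested by the standard Darboux transformation [13] for the pair $z,-z^*$, whose determinant is proportional to $Q\|\Psi\|^4$.

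In Appendix A we show that (17) is the only stationary distribution. We also show that time averages of continuous functions converge almost surely to their stationary averages $\langle\cdot\rangle$, from every initial direction.

### B. Lyapunov exponent

The first equation in (9) gives

$$\eta v_3+\tfrac14\partial_t\ln Q=\frac{\xi\eta(\xi v_3+\eta v_1v_2)}{Q}=A\cos\phi .\tag{18}$$

Since $\ln Q$ is bounded, (10) implies $\kappa=\langle A\cos\phi\rangle$. At fixed $\alpha$ and $\beta$, the function $A$ is proportional to $r$. Therefore

$$\kappa=\frac r2\,\frac{\partial}{\partial r}\ln Z .\tag{19}$$

The integral (16) is evaluated in Appendix B:

$$Z=\begin{cases}\dfrac{\pi}{2\sinh\pi m}\left(|J_{-im}(z)|^2-|J_{im}(z)|^2\right),&m\ne0,\\[2ex] \pi\,\mathrm{Im}\left[Y_0(z)J_0(z)^*\right],&m=0.\end{cases}\tag{20}$$

If $\Psi$ solves the differential equation at $z$, then $\sigma_3\Psi^*$ solves it at $-z^*$ and $\sigma_1\Psi$ solves it at $-z$. Thus $\kappa$ is even in both $\xi$ and $\eta$, which determines it in the other quadrants. We extend it to the axes by continuity. The inequalities $0\le I_1(2A)\le AI_0(2A)$ and $A\le\eta$ give $0\le\kappa\le\eta^2$.

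On the imaginary axis, (20) reduces to

$$Z(i\eta)=\pi|I_{im}(\eta)|^2 .\tag{21}$$

For $m=0$ this yields $\kappa=\eta I_1(\eta)/I_0(\eta)$, as found in [2]. For $m=0$, fixed $\eta$ and large $\xi$, the Hankel expansions give

$$\kappa=\kappa_c+\frac1{8\xi^2}\left(1-\eta\coth2\eta-\frac{2\eta^2}{\sinh^22\eta}\right)+O(\xi^{-4}).$$

The correction printed in [2] has a different prefactor and a different sign of the last term. The one above vanishes at $\eta=0$, as (10) requires.

### C. Density of states

Let $\mu_T$ be the counting measure of all zeros of $\psi_1(T,\cdot)$. In Appendix A we prove the Thouless formula

$$\frac{\mu_T}{T}\longrightarrow\mu=\frac1{2\pi}\left(\partial_\xi^2+\partial_\eta^2\right)\kappa ,\tag{22}$$

where the Laplacian is taken in the sense of distributions. We evaluate it separately off the axes and on each axis.

Let $z$ lie in the open first quadrant and let $m\neq0$. By (20), $Z=|f_1|^2-|f_2|^2$ with $f_1,f_2$ analytic, and the Wronskian of the Bessel functions gives $|f_1f_2'-f_1'f_2|=1/r$. As in Liouville's classical solution of his equation,

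$$\Delta\ln Z=-\frac{4|f_1f_2'-f_1'f_2|^2}{Z^2}=-\frac4{r^2Z^2}.$$

This extends to $m=0$ by continuity. The operators $r^2\Delta$ and $r\partial_r$ commute, so (19) gives $r^2\Delta\kappa=8\kappa/Z^2$. The DOS in this quadrant is therefore

$$\rho(\xi,\eta)=\frac{4\kappa}{\pi|z|^2Z^2},\tag{23}$$

and $\rho(-\xi,\eta)=\rho(\xi,\eta)$.

On the imaginary axis, the even extension of $\kappa$ has a corner. Differentiating (16) gives $\partial_\alpha Z=2\cosh\pi m$ at $\alpha=\pi/2$, where $\partial_\xi=-\eta^{-1}\partial_\alpha$. Hence $\mu$ has a component on this axis with linear density

$$\rho_0(\eta)=\frac1\pi\partial_\xi\kappa(0^+,\eta)=-\frac{d}{d\eta}\,\frac{\cosh\pi m}{\pi Z(i\eta)} .\tag{24}$$

The real axis, including the origin, carries no mass. Indeed, since $0\le\kappa\le\eta^2$, testing (22) against $f(\xi)g(\eta/\epsilon)$ with smooth compactly supported $f,g$ gives $O(\epsilon)$.

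Consequently, for every continuous compactly supported function $f$ on $\mathbb C$, the eigenvalues $z_j$ in the upper half-plane satisfy

$$\frac1T\sum_jf(z_j)\longrightarrow\iint_{\eta>0}f\rho\,d\xi\,d\eta+\int_0^\infty f(i\eta)\rho_0(\eta)\,d\eta\tag{25}$$

in $L^1$.

## III. Distribution of the Imaginary Eigenvalues

Equation (25) does not yet answer our question, because its last term could come from pairs $z,-z^*$ that merely approach the axis as $T$ grows. We now count the exactly imaginary eigenvalues directly.

For $z=i\eta$ the solution of (7) has the form $\Psi=\|\Psi\|\,(\cos\frac\theta2,\,i\sin\frac\theta2)^T$, with $\theta$ real. Define $U(\theta)=\eta\cos\theta+m\theta$ and $G=-\partial\theta/\partial\eta$. Then

$$d\theta=2U'(\theta)\,dt+2\,dB,\qquad\dot G=2\sin\theta+2U''(\theta)\,G ,\tag{26}$$

with $\theta(0)=G(0)=0$. The point $i\eta$ is an eigenvalue exactly when $\theta(T)\in\pi+2\pi\mathbb Z$.

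We define the polarity of this eigenvalue as the sign of $-i\int\psi_1\psi_2\,dt$. For the pulse $\pm2\eta\,\mathrm{sech}\,2\eta t$ this sign is $\pm$. Equations (10) and (26) give

$$\|\Psi(T)\|^2G(T)=-4i\int_0^T\psi_1\psi_2\,dt,$$

so the polarity is also the sign of $G(T)$. Almost surely $G(T)\ne0$ at every imaginary eigenvalue (Appendix C).

We write $N_T^\pm(\Lambda)$ for the number of eigenvalues of polarity $\pm$ with $\eta\in\Lambda$. Changing the sign of $u$ preserves the eigenvalues and reverses their polarities. It therefore suffices to calculate $\mathbb EN_T^+$ for all $m$.

### A. Pulse of finite duration

Let $T\ge1$, and let $\Lambda=[\eta_1,\eta_2]$ with $\eta_1>0$. We use the level-crossing method of Kac and Rice [14].

Denote by $p_t(\theta_0,\theta)$ the transition density of $\theta$ modulo $2\pi$. For a smooth periodic function $f$, set

$$q(\tau,\theta)=\int_0^{2\pi}f(\omega)\,p_\tau(\pi-\omega,\pi-\theta)\,d\omega .$$

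Because $U'(\pi-\theta)=U'(\theta)$, this function solves $q_\tau=2q_{\theta\theta}+2(U'q)_\theta$ with $q(0,\cdot)=f$.

Apply Itô's formula to $q(T-t,\theta(t))\,G_+(t)$, where $G_+=\max(G,0)$. The factor $G_+$ is absolutely continuous and is bounded on $[0,T]$ by a deterministic constant. All drift terms proportional to $G_+$ cancel, leaving

$$\mathbb E\big[f(\theta(T))G_+(T)\big]=2\int_0^T\mathbb E\big[q(T-t,\theta(t))\sin\theta(t)\,\mathbf 1_{G(t)>0}\big]dt .\tag{27}$$

Now integrate over $\eta\in\Lambda$. By a change of variables, the left side becomes $\int_0^{2\pi}f(\omega)\,\mathbb EN_T^+(\Lambda,\omega)\,d\omega$. Here $N_T^+(\Lambda,\omega)$ counts the $\eta\in\Lambda$ with $\theta(T)\in\omega+2\pi\mathbb Z$ and $G(T)>0$.

On both sides, the function multiplying $f(\omega)$ is continuous in $\omega$ (Appendix C). We may thus equate the two functions at $\omega=\pi$:

$$\mathbb EN_T^+(\Lambda)=2\int_\Lambda d\eta\int_0^Tdt\;\mathbb E\big[p_{T-t}(0,\pi-\theta(t))\sin\theta(t)\,\mathbf 1_{G(t)>0}\big].\tag{28}$$

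Appendix C also proves that, for $0<t<T$ and $\eta>0$,

$$\mathbb E\big[p_{T-t}(0,\pi-\theta(t))\big]\le C_m(1+\eta)e^{-\eta},\tag{29}$$

with a constant depending only on $m$.

### B. Long pulses

To take the limit in (28) we need the joint stationary distribution of $\theta$ and $G$. Put $\beta=\arctan(\eta G)$ and $\phi=\theta-\beta$. Substitution into (26) gives exactly the system (13), with $A=\eta\cos\beta$.

The coefficients are smooth on the closed strip $|\beta|\le\pi/2$, and $\dot\beta$ vanishes on its boundary. Integration by parts produces no boundary terms, so (15) is again stationary. In terms of $y=\theta+\pi-2\beta$, it reads

$$c\,e^{U(\theta)-U(y)}\,d\theta\,dy,\qquad\theta<y<\theta+2\pi,\qquad c=\frac{e^{\pi m}}{4\pi Z(i\eta)} .\tag{30}$$

The condition $G>0$ becomes $y<\theta+\pi$.

The law of $(\theta\bmod2\pi,\,G)$ converges weakly to this distribution. To see this, run a stationary copy with independent noise until the two angles meet on the circle, which happens almost surely. Afterwards use the same noise for both. The difference between the two values of $G$ is then proportional to $\exp(-2\eta\int\cos\theta\,dt)$. It tends to zero because $\langle\cos\theta\rangle=\langle\cos\beta\cos\phi\rangle>0$.

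Since $\theta$ is a nondegenerate diffusion on a circle, $p_t(0,\cdot)$ converges uniformly to the marginal $p_\infty$ of (30). Using $U(\pi-\theta)=\pi m-U(\theta)$, we find

$$p_\infty(\pi-\theta)=c\int_{\theta-2\pi}^{\theta}e^{U(w)-U(\theta)}\,dw .$$

The set $G=0$ has zero stationary probability, so the integrand of (28) converges as $t$ and $T-t$ tend to infinity. By (29) and dominated convergence, $\mathbb EN_T^+(\Lambda)/T\to\int_\Lambda\rho_+\,d\eta$, where

$$\rho_+=2c^2\int_0^{2\pi}d\theta\,\sin\theta\int_{\theta-2\pi}^{\theta}dw\int_\theta^{\theta+\pi}dy\;e^{U(w)-U(y)} .\tag{31}$$

The integrand is invariant under a common shift of $\theta,w,y$ by $2\pi$. We may therefore let $w$ range over one period and integrate over $\theta$ first:

| Range of $y-w$ | Range of $\theta$ | $\int\sin\theta\,d\theta$ |
|---|---|---|
| $(0,\pi)$ | $(w,\,y)$ | $\cos w-\cos y$ |
| $(\pi,2\pi)$ | $(y-\pi,\,y)$ | $-2\cos y$ |
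| $(2\pi,3\pi)$ | $(y-\pi,\,w+2\pi)$ | $-\cos w-\cos y$ |

The reflection $(w,y)\to(\pi-y,\pi-w)$ preserves $y-w$ and $U(w)-U(y)$, and it exchanges $\cos w$ with $-\cos y$. Hence the third range contributes zero, and in the second we may replace $-2\cos y$ by $\cos w-\cos y$.

What remains is the $\eta$-derivative of the normalization integral of (30), which equals $1/c$. Thus

$$\rho_+=2c^2\frac{d}{d\eta}\frac1c=-2\frac{dc}{d\eta}=-\frac{d}{d\eta}\,\frac{e^{\pi m}}{2\pi^2|I_{im}(\eta)|^2}.\tag{32}$$

The density $\rho_-$ follows on replacing $m$ by $-m$. Comparison with (24) gives $\rho_++\rho_-=\rho_0$. The exactly imaginary eigenvalues therefore account for the whole singular part of the DOS.

### C. Self-averaging

Let $S_T=[N_T^+(\Lambda)+N_T^-(\Lambda)]/T-\mu(i\Lambda)$. We have just shown that $\mathbb ES_T\to0$. Since the segment $i\Lambda$ is compact, Appendix A gives $\mathbb E(S_T)_+\to0$. Therefore

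$$\mathbb E|S_T|=2\,\mathbb E(S_T)_+-\mathbb ES_T\longrightarrow0.$$

The difference $N_T^+(\Lambda)-N_T^-(\Lambda)$ counts level crossings with signs. It differs by at most one from $[\theta(T,\eta_1)-\theta(T,\eta_2)]/2\pi$. After division by $T$, this converges in $L^1$ to a constant, by (26) and the ergodic theorem. Hence each of $N_T^\pm(\Lambda)/T$ converges in $L^1$ to a constant, which must be $\int_\Lambda\rho_\pm\,d\eta$.

By (28) and (29), the expected contributions of $(0,\eta_1)$ and $(\eta_2,\infty)$ to $N_T^\pm/T$ tend to zero as $\eta_1\to0$ and $\eta_2\to\infty$, uniformly in $T$. Since $Z(i\eta)\to\infty$ for large $\eta$, integrating (32) proves (6).

Finally, (16) gives $Z(i\eta)\to\sinh(\pi m)/m$ as $\eta\to0$. Adding the two polarities proves (5).

## IV. Discussion

We now restore $D$. A real pulse of zero mean has area of order $\sqrt T$, yet it contains asymptotically $DT/\pi^2$ solitons at rest. The fraction of them lying above $i\eta$ is $I_0(\eta/D)^{-2}$, which decays like $\eta e^{-2\eta/D}$. The circular DOS (3) decays like $\eta e^{-4\eta/D}$. At equal noise intensity, confining the input to one quadrature thus halves the exponential cost of a large soliton at rest.

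The densities (6) are familiar from another part of communication theory. The equation for $\theta$ in (26) describes a noisy first-order phase-locked loop, and $n_\pm(\eta)$ coincide with its classical rates of forward and backward cycle slips [15,16]. Agreement of the difference $n_+-n_-$ follows from counting crossings. Agreement of the two rates separately does not, because $\theta(T)$ is not monotone in $\eta$.

For $m=0$, Eq. (11) is also the complex Langevin equation for the weight $e^{g\cos\zeta}$, with coupling $g=-iz/D$. Salcedo [17] found its equilibrium for purely imaginary $g$, a solution later used to study the failure of the method [18]. Equation (17) gives the equilibrium for all $\xi,\eta>0$, and symmetry then covers every $g$ off the axes. For $\xi,\eta>0$, Appendix B gives

$$\langle\cos\zeta\rangle=\frac{I_1(g)}{I_0(g)}-\frac{2\,\mathrm{Im}\,I_0(g)}{g\,I_0(g)\,Z(ig)} .\tag{33}$$

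The first term is the value that the method is meant to produce, and the second is its exact bias.

Our calculation concerns the leading order in $T$ and relies on the noise having a single real component. We have not determined the fluctuations of $N_T$, or the way in which the line of imaginary eigenvalues broadens when a weak second quadrature is added.

## Appendix A: Thouless Formula

Relations of the form (22) go back to Thouless [19], and a derivation for the averaged ZS problem appears in [2]. We need convergence of the random measure itself, which we obtain by the usual compactness argument for subharmonic functions.

*Ergodicity.* Let $\xi\eta\ne0$. The generator of (9) is $\mathcal L=V_0+\frac12V_1^2$, where $V_0$ and $V_1$ are the vector fields on the sphere induced by $-iz\sigma_3+im\sigma_1$ and $i\sigma_1$. Successive commutators give nonzero real multiples of $iz\sigma_2$, $iz\sigma_3$ and $iz^2\sigma_1$. Since $z^2$ is not real, these matrices and $i\sigma_1$ generate $sl(2,\mathbb C)$ as a real Lie algebra. The corresponding fields span every tangent plane.

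By Hörmander's theorem [20], the transition density at positive times is jointly smooth. In particular, every stationary distribution is smooth, and the density of $\mathbf v(T)$ is bounded uniformly in $T\ge1$.

In the first quadrant, let $h\mathcal P$ be a second stationary density. Then $\int(\mathcal Lh)\,h\mathcal P=0$ and $\int\mathcal L(h^2)\,\mathcal P=0$. Together these give $\int(V_1h)^2\,\mathcal P=0$, so $V_1h=0$. For every smooth $f$ it follows that

$$0=\int\mathcal L(fh)\,\mathcal P=\int f\,(V_0h)\,\mathcal P .$$

Thus $V_0h=0$ as well. All commutators then annihilate $h$, so $h$ is constant and the stationary distribution is unique.

For smooth $f$, Itô's formula and the law of large numbers for martingales give $T^{-1}\int_0^T\mathcal Lf(\mathbf v)\,dt\to0$ almost surely. Applying this to a countable $C^2$-dense set of $f$ shows that every limit point of the occupation measures is stationary. Time averages therefore converge to averages over (17), from any initial direction.

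*A bound on the number of zeros.* Consider the entire function

$$F_\omega(z)=\psi_1(T,z)\sin\frac\omega2+i\psi_2(T,z)\cos\frac\omega2 .$$

We have $F_\pi=\psi_1$, and on the imaginary axis $F_\omega=\|\Psi\|\sin[(\omega-\theta(T))/2]$. By (10), $|F_\omega(z)|\le e^{|z|T}$, while $F_\omega(0)=\sin(\omega/2-X(T))$. Jensen's formula on the disk of radius $eL$ gives

$$\#\{\text{zeros of }F_\omega\text{ in }|z|\le L\}\le eLT-\ln\left|\sin\left(\tfrac\omega2-X(T)\right)\right| .\tag{A1}$$

Since $X(T)$ is Gaussian with variance $T$, the last term is bounded in $L^2$, uniformly in $\omega$ and $T\ge1$.

*Convergence.* The functions $h_T(z)=T^{-1}\ln|\psi_1(T,z)|$ are subharmonic and bounded above by $|\eta|$. They satisfy $\Delta h_T=2\pi\mu_T/T$, and

$$h_T=\frac1T\ln\|\Psi(T)\|+\frac1{2T}\ln\frac{1+v_3(T)}2 .$$

For fixed $z$ off the axes, the first term tends to $\kappa$ almost surely. The second tends to zero in $L^1$, because $\mathbf v(T)$ has a uniformly bounded density. By Fubini's theorem, every sequence $T\to\infty$ therefore has a subsequence along which, almost surely, $h_T\to\kappa$ for almost every $z$.

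A sequence of subharmonic functions on $\mathbb C$ that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ [21, Theorem 4.1.9]. Along our subsequence the first alternative is excluded, and the only possible limit is $\kappa$. So $h_T\to\kappa$ in $L^1_{\rm loc}$, and the positive measures $\mu_T/T$ converge vaguely to $\mu$.

This proves (22) in probability. The bound (A1) supplies uniform integrability, and we obtain the two statements used in the text. First, $T^{-1}\int f\,d\mu_T\to\int f\,d\mu$ in $L^1$ for every bounded, compactly supported $f$ that is continuous $\mu$-almost everywhere. Second, $\mathbb E\,(\mu_T(K)/T-\mu(K))_+\to0$ for every compact set $K$.

## Appendix B: Evaluation of $Z$

Let $\Theta=z\partial_z$, taken at fixed $z^*$, and put

$$W=A^2=\tfrac12zz^*\cos2\beta-\tfrac14(z^2+z^{*2}),\qquad F(W)=I_0(2\sqrt W).$$

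The function $F$ is entire, with $WF''+F'=F$ and $F(0)=F'(0)=1$. Direct differentiation gives

$$\Theta W=W-i\xi\eta,\qquad(\Theta W)^2+\tfrac14W_\beta^2=-z^2W,\qquad\Theta^2W+\tfrac14W_{\beta\beta}=-z^2 .$$

It follows that

$$\left(\Theta^2+\tfrac14\partial_\beta^2+z^2\right)F(W)=0.\tag{B1}$$

Now differentiate (16), using $\Theta\alpha=-i/2$ and $W=0$ at $\beta=\pm\alpha$. With $\Gamma=\xi\eta\cosh2m\alpha+m\sinh2m\alpha$, we obtain

$$\Theta Z=\int_{-\alpha}^\alpha e^{2m\beta}\,\Theta F\,d\beta-i\cosh2m\alpha,\qquad\Theta^2Z=\int_{-\alpha}^\alpha e^{2m\beta}\,\Theta^2F\,d\beta-\Gamma .\tag{B2}$$

Two integrations by parts give $\frac14\int_{-\alpha}^\alpha e^{2m\beta}\partial_\beta^2F\,d\beta=m^2Z-\Gamma$. When (B1) is integrated against $e^{2m\beta}$, the boundary terms cancel:

$$\Theta^2Z+(z^2+m^2)Z=0 .$$

This is Bessel's equation of order $im$. Since $Z$ is real-valued and real-analytic, it satisfies the same equation in $z^*$, and the two variables may be treated as independent. For $m\ne0$, $Z$ is therefore a linear combination of the four products $J_{\pm im}(z)J_{\pm im}(z^*)$.

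As $r\to0$, these products behave as nonzero multiples of $e^{\pm2m\alpha}$ and $r^{\pm2im}$. In particular,

$$|J_{\mp im}(z)|^2\to e^{\pm2m\alpha}\,\frac{\sinh\pi m}{\pi m}.$$

On the other hand, (16) gives $Z\to\sinh(2m\alpha)/m$. This fixes all four coefficients and proves (20) for $m\neq0$. The case $m=0$ follows by continuity, using $\partial_\nu J_\nu|_{\nu=0}=\frac\pi2Y_0$.

To prove (33), take $m=0$, $D=1$ and $g=-iz$. By (12), $\cosh s=\eta\cos\beta/A$ and $\sinh s=\xi\sin\beta/A$. The part of $g\cos\zeta$ that is even in $\phi$ is thus $(W-i\xi\eta)\cos\phi/A$. The singularity of $1/A$ at $\beta=\pm\alpha$ is integrable. Averaging over (15) and using (B2) gives

$$g\langle\cos\zeta\rangle=\frac{\Theta Z+i}{Z}.$$

By (20) and the Wronskian of $J_0$ and $Y_0$, we have $\Theta Z=Z\,zJ_0'/J_0-iJ_0^*/J_0$. Substituting $J_0(z)=I_0(g)$ yields (33).

## Appendix C: Estimates for the Phase

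We use Aronson's bound [22] in the following form. A diffusion $d\theta=b(\theta)\,dt+2\,dB$ on the line with $|b|\le1$ has transition density at most $Ct^{-1/2}e^{-d^2/Ct}$ for $t\le1$. Here $d$ is the distance between the two points and $C$ is an absolute constant.

If $|b|\le M$ with $M\ge1$, scaling gives the same bound for $t\le M^{-2}$. For periodic $b$, sum over periods and use the Markov property for later times. The transition density on the circle is then at most

$$C'M\qquad\text{whenever }t\ge M^{-2}\text{ or }d\ge\pi/2 ,\tag{C1}$$

where $d$ is now the distance on the circle. Below we take $M=10(1+|m|+\eta)$.

*Continuity in $\omega$.* Bulinskaya's lemma [14, Chap. 1] concerns a process with $C^1$ paths on a compact interval and uniformly bounded one-point densities. It states that, almost surely, the process does not take a given value at a point where its derivative vanishes.

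By (C1), the lemma applies to $\eta\mapsto\theta(T,\eta)$ on $\Lambda$. For fixed $\omega$, almost surely all crossings of $\omega+2\pi\mathbb Z$ are transversal, and none occurs at an endpoint. Hence $N_T^+(\Lambda,\cdot)$ is almost surely constant near $\omega$. By (A1) it is bounded in $L^2$ uniformly in $\omega$, so its expectation is continuous.

On the right side of (27), the function multiplying $f(\omega)$ is continuous in $\omega$ for each $\eta$ and each $t<T$. Its absolute value is at most

$$2\int_0^{2\pi}p_{T-t}(\pi-\omega,\pi-\theta)\,p_t(0,\theta)\,d\theta .$$

One of the two times is at least $1/2$, so (C1) bounds this expression by $2C'M$. Continuity is therefore preserved by the integrations over $t$ and $\eta$.

*Proof of (29).* The marginal of (30) is

$$p_\infty(\theta)=c\,e^{\eta\cos\theta}\int_0^{2\pi}e^{-\eta\cos(\theta+w)-mw}\,dw .$$

It satisfies

$$\left|\frac{p_\infty'}{p_\infty}\right|\le2\eta,\qquad\frac{p_\infty(\theta)}{p_\infty(0)}\le e^{2\pi|m|}e^{\eta(\cos\theta-1)}.$$

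The time reversal of the stationary diffusion has drift $-2U'+4p_\infty'/p_\infty$, which is bounded by $M$. Its transition density $\hat p_t$ obeys $p_\infty(0)\,p_t(0,\theta)=p_\infty(\theta)\,\hat p_t(\theta,0)$. Applying (C1) to $\hat p_t$ gives, for all $t>0$,

$$p_t(0,\theta)\le C'Me^{2\pi|m|}e^{-\eta}\qquad\text{if }\cos\theta\le0 .$$

The left side of (29) equals $\int_0^{2\pi}p_{T-t}(0,\pi-\theta)\,p_t(0,\theta)\,d\theta$. We apply the last bound to the second factor where $\cos\theta\le0$, and to the first factor elsewhere. In each case the remaining factor has integral at most one, which proves (29).

## References

[1] V. E. Zakharov and A. B. Shabat, Sov. Phys. JETP **34**, 62 (1972).

[2] P. Kazakopoulos and A. L. Moustakas, Phys. Rev. E **78**, 016603 (2008); arXiv:0706.3129.

[3] M. Wadati, J. Phys. Soc. Jpn. **34**, 1289 (1973).

[4] M. Klaus and J. K. Shaw, Phys. Rev. E **65**, 036607 (2002); SIAM J. Math. Anal. **34**, 759 (2003).

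[5] S. A. Derevyanko, Phys. Rev. E **84**, 016601 (2011).

[6] E. Fedrizzi, *Stability of solitons under rapidly oscillating random perturbations of the initial conditions*, arXiv:1201.3753.

[7] R. Mullyadzhanov and A. Gelash, *Solitons in a box-shaped wavefield with noise: perturbation theory and statistics*, arXiv:2008.08874.

[8] S. K. Turitsyn and S. A. Derevyanko, Phys. Rev. A **78**, 063819 (2008).

[9] Y.-X. Luo, X.-W. Lan, and W.-Q. Peng, *Integrable turbulence and statistical properties of chaotic wave fields in the complex modified Korteweg-de Vries equation*, arXiv:2610.32397.

[10] A. A. Ovchinnikov and N. S. Erikhman, Sov. Phys. JETP **46**, 340 (1977).

[11] A. Comtet, J.-M. Luck, C. Texier, and Y. Tourigny, J. Stat. Phys. **150**, 13 (2013).

[12] J. Marklof, Y. Tourigny, and L. Wołowski, Trans. Amer. Math. Soc. **360**, 3391 (2008).

[13] V. B. Matveev and M. A. Salle, *Darboux Transformations and Solitons* (Springer, 1991).

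[14] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009).

[15] A. J. Viterbi, Proc. IEEE **51**, 1737 (1963).

[16] R. L. Stratonovich, *Topics in the Theory of Random Noise*, Vol. II (Gordon and Breach, 1967).

[17] L. L. Salcedo, Phys. Rev. D **94**, 114505 (2016); arXiv:1611.06390.

[18] M. Scherzer, E. Seiler, D. Sexty, and I.-O. Stamatescu, Phys. Rev. D **99**, 014512 (2019); arXiv:1808.05187.

[19] D. J. Thouless, J. Phys. C **5**, 77 (1972).

[20] L. Hörmander, Acta Math. **119**, 147 (1967); K. Ichihara and H. Kunita, Z. Wahrsch. Verw. Gebiete **30**, 235 (1974).

[21] L. Hörmander, *The Analysis of Linear Partial Differential Operators I* (Springer, 1983).

[22] D. G. Aronson, Ann. Scuola Norm. Sup. Pisa **22**, 607 (1968).
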